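# A short proof of the square root asymptotic for the random Euclidean 2-matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weighted 2-matching problem* asks for vertex-disjoint cycles of minimum total length which cover a given set of points. Pferschy and Staněk showed that for $n$ uniform random points in the unit square the optimal length, divided by $\sqrt n$, converges completely to a positive constant. Their proof uses the theory of *Euclidean functionals* and their *boundary functionals*.

We give a direct proof, valid in every dimension $d\ge 2$. We relax the *degree equations*, so that paths are allowed besides cycles, and charge a fixed penalty for each path. One pigeonhole argument bounds the error of this relaxation, and both the concentration of the optimal length and the convergence of its normalized mean follow from that bound. The only result quoted without proof is the bounded differences inequality.

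## 1 Introduction

The *weighted 2-matching problem*, also called the *minimum 2-factor problem*, is what remains of the *traveling salesman problem* (*TSP*) when all subtour elimination constraints are dropped. For background on random instances of such problems we refer to the books by Steele [10] and Yukich [12]. Let $d\ge2$, $n\ge3$, and let $x=(x_1,\dots,x_n)$ be points in $[0,1]^d$. In the complete graph on $V=\{1,\dots,n\}$ the edge $e=\{u,v\}$ has Euclidean length $|e|=\|x_u-x_v\|$. The problem reads

$$\text{minimize}\quad \sum_{e}|e|\,z_e \tag{1}$$

$$\text{s.t.}\quad \sum_{e\ni v}z_e=2\quad\text{for all } v\in V, \tag{2}$$

$$z_e\in\{0,1\}\quad\text{for all edges } e. \tag{3}$$

By the *degree equations* (2) and the *integrality constraints* (3), a feasible solution consists of disjoint cycles, each with at least three vertices. We denote the optimal value by $L(x)$. A *random Euclidean graph* arises from independent points $X_1,\dots,X_n$ uniformly distributed in $[0,1]^d$, and we write

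$$L_n:=L(X_1,\dots,X_n),\qquad \gamma:=1-\frac1d .$$

Pferschy and Staněk [7, Section 5] showed that for $d=2$ the ratio $L_n/\sqrt n$ converges completely to a positive constant. This is the analogue of the theorem of Beardwood, Halton and Hammersley [1] for the TSP.

The usual way to such a result is to verify the hypotheses of a general limit theorem. In [7] a boundary version of $L$ is introduced, and its superadditivity, its smoothness and its closeness to $L$ are checked with the help of growth bounds and the boundary matching functional. The probabilistic work is then left to a limit theorem from [12].

This paper proves the result without that theory. Section 2 describes the approach, relates it to earlier work and proves the one geometric lemma we need. Section 3 applies the lemma to random points and ends with the main result, Theorem 7. Section 4 contains concluding remarks.

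## 2 General proof approach

The degree equations make $L$ awkward to work with: whenever a point is moved, added or removed, the cycles have to be repaired. We therefore replace "$=2$" in (2) by "$\le 2$" and postpone all repairs to a single final step.

**Definition 1 (partial 2-matching).** A *partial 2-matching* is a simple graph $H$ on $V$ in which every degree is at most $2$. Its components are cycles and paths, where an isolated vertex counts as a path. We write $\ell(H)$ for its total edge length and $p(H)$ for its number of paths. For a *penalty* $r>0$ we set

$$P_r(x):=\min\{\ell(H)+r\,p(H)\mid H\text{ is a partial 2-matching}\}.$$

Since $p(H)$ is the number of vertices minus the number of edges, we have the following rule.

> $(\ast)$ Deleting an edge, deleting a vertex, or adding an isolated vertex leaves a partial 2-matching and increases $p$ by at most $1$.

The ingredients of this approach have been used before. Penalties for missing edges define the *diluted* problems studied by Wästlund [11] and by Parisi and Wästlund [6] for independent edge lengths. In that setting Larsson Danielsson [3] derives concentration from the cost of patching partial solutions. For Euclidean instances, Mitsche and Penrose [5] use the closely related truncation of edge weights in their treatment of the TSP. The pigeonhole estimate for a closest pair in Lemma 2 is classical (see [10, ch. 2]). So is the subdivision into cells in Lemma 6, including the comparison of the cell counts with a fixed number (see [1] and [12, ch. 4]).

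For 2-matchings the closest work besides [7] is by Frieze and Pegden [2, Section 2]. They check subadditivity and appeal to a theorem of Steele [9], which gives almost sure convergence, a weaker conclusion. The shortest earlier route to complete convergence known to us is the framework of Rhee [8]. It requires a growth bound, subadditivity and Hölder continuity under the addition of points, and it obtains concentration through an isoperimetric inequality for the Hamming distance.

Our contribution is the observation that Lemma 2 below replaces all three geometric properties and also makes the isoperimetric step unnecessary.

### 2.1 Completion of partial 2-matchings

Throughout, let $c:=2\sqrt d$ and $K:=c^d/(d-1)$. In the plane, $K=8$.

**Lemma 2 (completion).** *For all $n\ge3$, all points $x_1,\dots,x_n\in[0,1]^d$ and all $r>0$,*

$$P_r(x)\le L(x)\le P_r(x)+Kr^{1-d}. \tag{4}$$

*Proof.* The first inequality holds because a 2-matching has no paths. For the second we show that a partial 2-matching with $j\ge1$ paths can be turned into one with $j-1$ paths, with an increase in length of at most $cj^{-1/d}$.

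* Let $j\ge2$, and let $q\ge1$ be the largest integer with $q^d<j$. Then $j^{1/d}\le q+1\le 2q$. Choose one end of every path and divide $[0,1]^d$ into $q^d$ cubes of side $1/q$. Two of the chosen ends lie in the same cube. Join them by an edge, whose length is at most $\sqrt d/q\le cj^{-1/d}$.
* Let $j=1$. If the path contains all $n\ge3$ vertices, join its ends. Otherwise there is a cycle. Remove one of its edges and insert the path into the gap. In both cases at most two edges are added, of total length at most $2\sqrt d=c$.

Now take $H$ attaining $P_r(x)$ and eliminate its paths one at a time. The function $s\mapsto cs^{-1/d}-r$ is decreasing and vanishes at $s=(c/r)^d$. Hence

$$L(x)-P_r(x)\le\sum_{j=1}^{p(H)}\big(cj^{-1/d}-r\big)\le\int_0^{(c/r)^d}\big(cs^{-1/d}-r\big)\,\mathrm ds=Kr^{1-d}.\qquad\square$$

## 3 Results for random Euclidean graphs

We first recall the notion of convergence and the one external tool.

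**Definition 3 (complete convergence).** Random variables $Z_n$ *converge completely* (*c.c.*) to a constant $\alpha$ if $\sum_n\mathbb P[|Z_n-\alpha|>\varepsilon]<\infty$ for every $\varepsilon>0$.

**Theorem 4 (bounded differences inequality, McDiarmid [4]).** *Let $X_1,\dots,X_n$ be independent, and let $f$ be a measurable real function whose value changes by at most $b>0$ whenever one of its $n$ arguments is changed. Then $Z=f(X_1,\dots,X_n)$ satisfies*

$$\mathbb P\big[|Z-\mathbb E[Z]|\ge s\big]\le2\exp\Big(-\frac{2s^2}{nb^2}\Big)\qquad\text{for all } s>0.$$

### 3.1 Concentration

Moving one point can change $L$ by an amount of order $1$, which is too much for a useful application of Theorem 4 in the plane. We apply it to $P_r$ instead.

**Lemma 5.** *For every $\varepsilon>0$ there is a constant $\delta=\delta(\varepsilon,d)>0$ such that for all $n\ge3$*

$$\mathbb P\big[|L_n-\mathbb E[L_n]|>\varepsilon n^\gamma\big]\le2e^{-\delta n}.$$

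*Proof.* The function $P_r$ is continuous, being a minimum of finitely many continuous functions. Suppose that $x$ and $x'$ differ only in the position of vertex $v$. Take $H$ attaining $P_r(x)$ and delete the at most two edges at $v$. The remaining graph has the same length for $x$ and $x'$, so $(\ast)$ gives $P_r(x')\le P_r(x)+2r$. By symmetry, Theorem 4 applies to $Z:=P_r(X_1,\dots,X_n)$ with $b=2r$.

Define $t>0$ by $Kt^{1-d}=\varepsilon/2$ and take $r:=tn^{-1/d}$. By (4), both $L_n-Z$ and its expectation lie in $[0,\varepsilon n^\gamma/2]$. Therefore

$$\mathbb P\big[|L_n-\mathbb E[L_n]|>\varepsilon n^\gamma\big]\le\mathbb P\Big[|Z-\mathbb E[Z]|>\frac{\varepsilon n^\gamma}2\Big]\le2\exp\Big(-\frac{\varepsilon^2n^{2\gamma}}{8nr^2}\Big)=2\exp\Big(-\frac{\varepsilon^2}{8t^2}\,n\Big).\qquad\square$$

### 3.2 Expected length

**Lemma 6.** *The sequence $a_n:=\mathbb E[L_n]/n^\gamma$ converges to a limit $\alpha$ with $0<\alpha<\infty$.*

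*Proof.* (i) *Bounds.* The graph without edges shows that $P_r\le rn$. Thus (4) with $r=n^{-1/d}$ gives $a_n\le1+K$.

Orienting the cycles of an optimal 2-matching shows that $L_n$ is at least the sum of the distances from each point to its nearest neighbor. Let $\rho:=n^{-1/d}/4$. A given point has another point within distance $\rho$ with probability at most $n(2\rho)^d\le1/4$. Hence $\mathbb E[L_n]\ge\frac34n\rho$, that is, $a_n\ge3/16$.

(ii) *Convergence.* Fix $m\ge3$. We assemble a partial 2-matching on $n$ points from optimal solutions on $m$ points. Divide $[0,1]^d$ into $k^d$ cells of side $1/k$, where $k:=\lceil(n/m)^{1/d}\rceil$. Then $\mu:=n/k^d$ tends to $m$ as $n\to\infty$.

Generate the random points as follows. For each cell $Q$ take an infinite list of uniform points in $Q$, all of them independent. Independently of the lists and of each other, the vertices $1,\dots,n$ choose uniformly random cells. Each vertex in turn is placed at the first unused point in the list of its cell. The resulting points are independent and uniform in $[0,1]^d$. The number $N_Q$ of vertices in $Q$ is binomial with mean $\mu$ and variance at most $\mu$, so

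$$\mathbb E\big[|N_Q-m|\big]\le\sqrt\mu+|\mu-m|=\sqrt m+o(1)\qquad(n\to\infty).$$

In every cell take an optimal 2-matching on the first $m$ points of its list. By scaling, its expected length is $\mathbb E[L_m]/k$. If $N_Q<m$, delete its $m-N_Q$ unused points. If $N_Q>m$, add the other $N_Q-m$ vertices of the cell as isolated vertices. Neither operation increases the length, and by $(\ast)$ at most $|N_Q-m|$ paths arise. The union over all cells is a partial 2-matching of the $n$ random points, so (4) yields

$$\mathbb E[L_n]\le k^{d-1}\,\mathbb E[L_m]+r\,k^d\big(\sqrt m+o(1)\big)+Kr^{1-d}.$$

Take $r=tn^{-1/d}$ with $t>0$ fixed, divide by $n^\gamma$ and use $k^d/n\to1/m$. This gives

$$\limsup_{n\to\infty}a_n\le a_m+\frac t{\sqrt m}+Kt^{1-d}.$$

Taking the lower limit as $m\to\infty$ and then letting $t\to\infty$, we obtain $\limsup_n a_n\le\liminf_m a_m$. So the limit exists, and by (i) it is positive and finite. $\square$

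### 3.3 The asymptotic formula

**Theorem 7 (Pferschy and Staněk [7] for $d=2$).** *Let $d\ge2$, and let $L_n$ be the length of an optimal 2-matching on $n$ independent uniform points in $[0,1]^d$. There is a constant $\alpha=\alpha(d)>0$ such that*

$$\lim_{n\to\infty}\frac{L_n}{n^{(d-1)/d}}=\alpha\quad\text{c.c.}$$

*In particular, $L_n/\sqrt n$ converges completely to a positive constant in the unit square.*

*Proof.* Take $\alpha$ from Lemma 6 and let $\varepsilon>0$. For all large $n$ we have $|a_n-\alpha|\le\varepsilon$, and then Lemma 5 gives $\mathbb P[|L_n/n^\gamma-\alpha|>2\varepsilon]\le2e^{-\delta n}$. These bounds are summable. $\square$

## 4 Conclusions

We derived the asymptotic length of an optimal 2-matching from the single deterministic estimate (4). Once paths are admitted at a fixed price, moving, adding and deleting points require no repair work, and the probabilistic steps reduce to counting paths.

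The argument is unchanged if, for a fixed $g\ge3$, the subtour elimination constraints for all sets of fewer than $g$ vertices are added to (1)–(3). One takes $n,m\ge g$ and forbids cycles with fewer than $g$ vertices in Definition 1. None of our operations creates such a cycle, since Lemma 2 only joins two paths, enlarges a cycle or closes a Hamiltonian path. Thus complete convergence also holds for the 2-factors with a girth restriction studied in [2]. Like the earlier proofs, ours does not determine the value of $\alpha$.

## References

[1] J. Beardwood, J. H. Halton and J. M. Hammersley, "The shortest path through many points," *Proceedings of the Cambridge Philosophical Society*, vol. 55, pp. 299–327, 1959.

[2] A. Frieze and W. Pegden, "Separating subadditive Euclidean functionals," arXiv:1501.01944, 2015.

[3] J. Larsson Danielsson, "A concentration inequality for random combinatorial optimisation problems," arXiv:2407.12672, 2024.

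[4] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics, 1989*, London Mathematical Society Lecture Note Series, vol. 141. Cambridge University Press, 1989, pp. 148–188.

[5] D. Mitsche and M. D. Penrose, "Limit theory of combinatorial optimization for random geometric graphs," arXiv:2006.14915, 2020.

[6] G. Parisi and J. Wästlund, "Mean field matching and TSP in pseudo-dimension 1," arXiv:1801.00034, 2018.

[7] U. Pferschy and R. Staněk, "Generating subtour elimination constraints for the TSP from pure integer solutions," arXiv preprint, November 2015.

[8] W. T. Rhee, "A matching problem and subadditive Euclidean functionals," *Annals of Applied Probability*, vol. 3, no. 3, pp. 794–801, 1993.

[9] J. M. Steele, "Subadditive Euclidean functionals and nonlinear growth in geometric probability," *Annals of Probability*, vol. 9, no. 3, pp. 365–376, 1981.

[10] J. M. Steele, *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

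[11] J. Wästlund, "Replica symmetry of the minimum matching," *Annals of Mathematics*, vol. 175, no. 3, pp. 1061–1091, 2012.

[12] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*, Lecture Notes in Mathematics, vol. 1675. Springer, 1998.
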